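# Exponential cost of oscillations and chaos in subcritical random neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network $\dot x=-x+J\tanh x$, with $n$ neurons and independent centered Gaussian weights of variance $\sigma^2/n$, at a fixed subcritical disorder $\sigma<1$. Finite networks can still oscillate or be chaotic, and we ask how rare each behavior is. Put $\kappa=\frac12(\sigma^{-2}-1)+\log\sigma$. We prove that spontaneous activity has probability $e^{-2\kappa n+o(n)}$, which on the exponential scale is the square of the probability of linear instability. For each fixed $k$, the global attractor has dimension at least $k$ with probability $e^{-k\kappa n+o(n)}$. Chaos, in the sense of positive topological entropy, has probability at least $e^{-3\kappa n-o(n)}$, but it is exponentially unlikely even among active networks.

**Mean-field theory predicts that a weakly coupled random network falls silent. At finite size, exceptional samples remain active, and simulations suggest that their activity becomes more chaotic as the size grows. We show that, at any fixed disorder below the critical one, this trend must reverse. Each dimension of sustained dynamics carries the same exponential price, so a large network that is active almost always uses only the two dimensions that an oscillation needs. Its dynamics are then planar and cannot be chaotic. The proportion of chaotic networks among active ones therefore has an optimal system size of its own.**

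## I. Introduction

We study the model of Sompolinsky, Crisanti and Sommers [1],
$$\dot x=-x+J\phi(x),\qquad x\in\mathbb R^n,\tag{1}$$
where $\phi=\tanh$ acts on each coordinate and the $J_{ij}$ are independent $\mathcal N(0,\sigma^2/n)$. Throughout, $\sigma\in(0,1)$ is fixed.

Wainrib and García del Molino [2] observed numerically that, for $\sigma$ close to $1$, the probability of spontaneous activity peaks at an intermediate size. They also found that the probability of chaos given activity increases over the sizes they simulated. Their theory concerns a proxy, the probability $q_n$ that the origin is linearly unstable, and is proved for complex matrices.

The proxy is now well understood. The rightmost eigenvalue has Gumbel fluctuations in the real case too [3], and its large deviations are known [4]. In particular $q_n=e^{-\kappa n+o(n)}$, and Xu and Zeng show that a non-real unstable eigenvalue costs twice as much. For the nonlinear system, Touboul [5] bounds by $e^{-\kappa n+o(n)}$ the expected number of equilibria at distance of order $\sqrt n$ from the origin. Dynamical large deviation principles [6] treat noisy networks on bounded time intervals, and recent work on Lyapunov spectra [7] treats typical networks. These results do not bound the probability that a cycle or a chaotic set exists somewhere in phase space.

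Our aim is to find the price of these behaviors, and to describe a subcritical network given that it is active. The results are stated in **Section II**. Upper bounds are proved in **Section III**, the planar structure in **Section IV**, and lower bounds in **Section V**. We discuss them in **Section VI**.

## II. Probability of activity and of chaos

Let $F_t$ be the flow of (1). Its global attractor $\mathcal A$ is the union of the bounded complete trajectories, and is compact and connected. The network is *active* if some trajectory does not converge to an equilibrium. It is *chaotic* if the flow on $\mathcal A$ has positive topological entropy. The maximal Lyapunov exponent of a trajectory is $\Lambda(x_0)=\limsup_{t\to\infty}t^{-1}\log\|DF_t(x_0)\|$.

A sequence of events has *rate* $c$ if its probability is $e^{-cn+o(n)}$. "Rate at least $c$" and "rate at most $c$" mean the corresponding upper and lower bounds on the probability. "Rate greater than $c$" means rate at least $c'$ for some $c'>c$. Define the convex nondecreasing function
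$$I(s)=\tfrac12\left(s^2/\sigma^2-1\right)-\log(s/\sigma)\quad(s\ge\sigma),\qquad I(s)=0\quad(s<\sigma).$$
Then $\kappa=I(1)$, and $\kappa\sim(1-\sigma)^2$ as $\sigma\to1$.

**Theorem 1.**

(a) For each fixed integer $k\ge1$, the event that $\mathcal A$ has Hausdorff dimension at least $k$ has rate $k\kappa$.

(b) Each of the following events has rate $2\kappa$:

- the network is active;
- almost every trajectory fails to converge;
- there is an attracting limit cycle;
- $\Lambda(x_0)\ge0$, where $x_0$ has a density and is independent of $J$.

(c) There is $c=c(\sigma)>0$ such that, for large $n$,
$$e^{-\kappa n-o(n)}\le\mathbb P[\text{chaotic}\mid\text{active}]\le e^{-cn}.$$
Moreover, given activity, with probability at least $1-e^{-cn}$ some linear map into $\mathbb R^2$ is bi-Lipschitz on $\mathcal A$.

Thus the quantity simulated in [2] satisfies $\mathbb P[\Lambda\ge0]=q_n^{2+o(1)}$.

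Let $\omega_j(M)$ be the product of the $j$ largest singular values of $M$. The integrated Lyapunov exponents of an invariant probability measure $\mu$ are defined by
$$\Lambda_1(\mu)+\dots+\Lambda_j(\mu)=\inf_{T>0}\frac1T\int\log\omega_j(DF_T)\,d\mu .$$

**Theorem 2.** Fix $a_1\ge\dots\ge a_k>\sigma-1$. The event that some invariant measure has $\Lambda_j(\mu)\ge a_j$ for all $j\le k$ has rate $\sum_jI(1+a_j)$.

**Theorem 3.** Let $f$ be an odd $C^1$ vector field on a closed ball $\mathcal B\subset\mathbb R^k$ centered at $0$, and let $\varepsilon>0$. The following event has rate at most $k\kappa$. There is an odd $C^1$ embedding $\Theta:\mathcal B\to\mathbb R^n$ such that:

(i) the field (1) is tangent to the disc $\Theta(\mathcal B)$, and a positive multiple of its pullback is $\varepsilon$-close to $f$ in $C^1$;

(ii) along each forward trajectory staying in the disc, the tangent space has a complement on which $DF_t$ decays exponentially.

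Take $k=1$, with $f'(0)<0$ and a simple nonzero root of $f$. Together with Theorem 1(a), this shows that the event "the origin is linearly stable but not globally attractive" has rate $\kappa$. So the implication from linear stability to global attraction stated in [2] fails, with a probability of the same exponential order as $q_n$. Our upper bounds cannot be obtained by linearizing at the origin.

Heuristically, $J$ multiplies lengths by $\sigma$ on a low-dimensional subspace chosen without looking at it. Raising one singular value to $s$ costs $I(s)$, and sustaining $k$-dimensional volumes needs $k$ singular values of mean $1$. The difficulty is that a point of $\mathcal A$ is chosen with full knowledge of $J$. We show that this knowledge is worth only $o(n)$ in entropy.

## III. Lyapunov exponents of rare networks

Write $|v|_n=|v|/\sqrt n$, with associated distance $d_n$. The operator and Frobenius norms are $\|\cdot\|$ and $|\cdot|_F$. Scalars stand for multiples of the identity, and constants never depend on $n$. Choices depending on $J$ are made measurably, by the standard selection theorems.

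The rate of $\|J\|>K$ tends to infinity with $K$. In upper bounds we may therefore assume $\|J\|\le K$, for a large fixed $K\ge2$. On $\mathcal A$,
$$x(t)=J\int_0^\infty e^{-s}\phi(x(t-s))\,ds,\qquad |x|_n\le K,\qquad|\dot x|_n\le2K.\tag{2}$$

Fix events $\mathcal E_n\subset\{\|J\|\le K\}$ determined by $J$, and work along a subsequence on which $\ell_n=-n^{-1}\log\mathbb P(\mathcal E_n)$ is bounded. In Lemmas 1, 3 and 4, probabilities and the expectation $\mathbf E$ are conditional on $\mathcal E_n$, and $n$ is large.

### A. Explorations

An *exploration* is a sequence of observations whose length is bounded in $n$. A quantity is *known* if it is a function of the past observations. Below, $g$ is a fresh standard Gaussian vector, $\delta>0$ is fixed, and $H$ is relative entropy. There are three kinds of observation.

- A **query** chooses a known unit vector $e$, orthogonal to the earlier ones, and observes $Je$. It costs nothing. By Gram–Schmidt, one query reveals $Jw$ for any known $w$. Let $V$ be the span of all queries at the end, and let $s_1\ge s_2\ge\cdots$ be the singular values of $JP_V$, where $P_V$ is the orthogonal projection.
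- A **hint** observes any random variable $Z$. It costs $n^{-1}\mathbf E\,H(\mathrm{law}(Z\mid J,\text{past})\mid\pi)$, for a known law $\pi$ of our choice. By convexity of $H$, the hint $w+\delta g$ costs at most $\mathbf E|w-\hat w|_n^2/2\delta^2$ if $\hat w$ is known.
- A **seed** observes $Z=w+\delta g$, where $w$ is random and $|w|_n\le K$. It costs $\log\big(1+\delta^{-1}(\mathbf E\,d_n(w,JV)^2)^{1/2}\big)$.

These cost bounds add when explorations are concatenated, since $V$ only grows. Queries use Gaussian conditioning as in [8]. A seed is refunded when later answers reproduce it, in the spirit of bits-back coding [9].

**Lemma 1.** $\mathbf E\sum_iI(s_i)\le\ell_n+\text{total cost}+o(1)$.

*Proof.* Consider a reference law under which $J$ is unconditioned, hints are drawn from their laws $\pi$, and seeds are drawn independently from their true marginals. Write $\mathrm{ent}$ for differential entropy. By the chain rule, the relative entropy of the true law of $J$ and the observations is at most
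$$n\ell_n+n(\text{hint costs})+\sum_{\text{seeds}}[\mathrm{ent}(Z)-\mathrm{ent}(\delta g)].$$

Let $\Xi$ be the $n\times m$ matrix of answers to the queries. Under the reference law it has independent $\mathcal N(0,\sigma^2/n)$ entries and is independent of the seeds. Call that law $\gamma$. By data processing, the same relative entropy is at least
$$H(\mathrm{law}(\Xi)\mid\gamma)+\sum_{\text{seeds}}[\mathrm{ent}(Z)-\mathrm{ent}(Z\mid\Xi)].$$

Split a seed along the column space $JV$ of $\Xi$ and its orthogonal complement. The second part has root mean square $|\cdot|_n$-norm at most $\delta+(\mathbf E\,d_n(w,JV)^2)^{1/2}$. Gaussians maximize entropy, so $\mathrm{ent}(Z\mid\Xi)-\mathrm{ent}(\delta g)$ is at most $n$ times the cost of the seed, plus $O(\log n)$. Hence
$$H(\mathrm{law}(\Xi)\mid\gamma)\le n(\ell_n+\text{total cost}+o(1)).$$

Under $\gamma$, Cramér's theorem [10] gives $\Xi^T\Xi$ the rate function $\sum_i[\frac12(s_i^2/\sigma^2-1)-\log(s_i/\sigma)]$. This dominates the bounded continuous function $\Phi=\min(\sum_iI(s_i),mI(K))$, so $\int e^{n\Phi}d\gamma\le e^{o(n)}$ by Varadhan's lemma. The inequality $n\mathbf E\Phi\le H+\log\int e^{n\Phi}d\gamma$ concludes the proof. ∎

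### B. Decay of random perturbations

Put $\beta=(1-\sigma)/2$. A *propagator* solves $\dot M=(-1+JD(t))M$, $M_0=1$, where $D(t)$ is diagonal with entries in $[0,1]$. The matrices $DF_t(x)$ are propagators.

Cut $[0,T]$ into steps of length $h$. If $D_l$ is within $h$ of the mean of $D$ on step $l$, then
$$M^h=\prod_l(1-h+hJD_l)\quad\text{satisfies}\quad\|M^h-M_T\|\le C_Th.\tag{3}$$

**Lemma 2.** Fix $T>0$ and let $\delta=e^{-3KT}$. Outside an event of probability at most $e^{-cn^2}$, every propagator satisfies $|M_T|_F\le e^{-\beta T}\sqrt n$, and for every $x$,
$$\big(\mathbb E_g|F_T(x+\delta g)-F_T(x)|_n^2\big)^{1/2}\le2\delta e^{-\beta T}.$$

*Proof.* Fix $(D_l)$ with entries in $h\mathbb Z\cap[0,1]$, and leave $J$ unconditioned. We can compute $M^hg$ with $T/h$ queries, and $\|\Xi\|\to\sigma$. So, in probability,
$$|M^hg|_n\le(1-h+h\sigma)^{T/h}+o(1)\le e^{-2\beta T}+o(1).$$
By concentration in $g$, the same bound holds for $|M^h|_F/\sqrt n$.

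On $\{\|J\|\le K\}$, this function of $J$ is $Cn^{-1/2}$-Lipschitz for $|\cdot|_F$. Gaussian concentration for a Lipschitz extension bounds the probability of a fixed excess by $e^{-cn^2}$. There are at most $e^{Cn}$ sequences $(D_l)$. A union bound and (3), with $h$ small, give the first claim.

Let $u(t)=\delta DF_t(x)g$. Its coordinates are Gaussian with standard deviation at most $\delta e^{Kt}$. Since $|\phi''|\le1$, the remainder $v=F_t(x+\delta g)-F_t(x)-u$ satisfies
$$\tfrac d{dt}|v|_n\le K|v|_n+\tfrac K2|(u_i^2)_i|_n .$$
So $|v(T)|_n$ has $L^2$ norm at most $\delta^2e^{2KT}\le\delta e^{-\beta T}$. The first claim bounds $u(T)$. ∎

### C. Tracking a trajectory

**Lemma 3.** Let $x$ be any random point of $\mathcal A$, let $x(t)=F_t(x)$, and let $T,\varepsilon>0$. Some exploration of cost at most $\varepsilon$ produces a known path $\hat x$ with
$$\phi(\hat x(t))\in V,\qquad\mathbf E\sup_{0\le t\le T}|\hat x(t)-x(t)|_n^2\le\varepsilon^2.$$

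*Proof. Step 1: tracking from a time $t_0$.* Put $T_j=T_0+j$, $t_{j+1}=t_j+T_j$ and $\delta_j=e^{-3KT_j}$. Observe $Z_j=x(t_j)+\delta_jg_j$, as a seed if $j=0$ and as a hint otherwise.

Starting from $Z_j$, integrate (1) on the block $[t_j,t_{j+1})$ by Euler's method, with one query per step. Let $\hat x$ be the piecewise constant result. A step size independent of $n$ makes the maximal integration error at most $\delta_je^{-\beta T_j}$ in $L^2$. Then $\sup|\hat x-x|_n$ over the block has $L^2$ norm at most $2e^{-2KT_j}$.

The exceptional event of Lemma 2 has conditional probability $o(1)$. So the last iterate predicts $x(t_{j+1})$ with $L^2$ error at most $4\delta_je^{-\beta T_j}$. For any fixed number of blocks, the hints cost at most $8e^{6K}\sum_{j\ge0}e^{-2\beta T_j}$. Fix $T_0$ so that this is at most $\varepsilon/2$ and $\sum_j2e^{-2KT_j}\le\varepsilon$. It remains to choose $t_0\le0$ so that the seed is cheap.

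Let $\rho>0$, and choose $T_*$ with $Ke^{-\beta T_*}\le\rho$. The block errors are summable. Hence there is $\tau>T_*$, independent of $t_0$ and of the number of blocks, such that with probability at least $1-\rho$,
$$K\,d_n(\phi(x(t)),V)\le\rho\quad\text{at all tracked times }t\ge t_0+\tau-T_*.\tag{4}$$

*Step 2: recurrence.* We use an argument of determining-modes type [11]. Fix an integer $p$, put $u_i=-i\tau$, and track from $u_{p+1}$ to $0$. The cost is at most $\varepsilon+\log(1+K/\delta_0)$, whatever $p$ is. Since $I(1-\beta)>0$, Lemma 1 gives $k_0$, independent of $p$, such that with probability at least $1-\rho$ at most $k_0$ of the $s_i$ exceed $1-\beta$.

Suppose that this event and (4) hold. Write $JP_V=J_1+J_2$, with $\|J_1\|\le1-\beta$, $\|J_2\|\le K$ and $\operatorname{rank}J_2\le k_0$. At the times in (4),
$$\dot x=-x+J_1\phi(x)+b(t)+e(t),\qquad b=J_2\phi(x),\quad|e|_n\le\rho.$$
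For $u,u'\in\{u_0,\dots,u_p\}$, Gronwall's inequality gives
$$|x(u)-x(u')|_n\le2\rho+\beta^{-1}\Big(2\rho+\sup_{0\le s\le T_*}|b(u-s)-b(u'-s)|_n\Big).$$

By (2), the paths $b(u-\cdot)$ are uniformly bounded and Lipschitz, with values in a space of dimension at most $k_0$. They fall into $N$ classes of diameter at most $\rho$, with $N$ independent of $p$ and $n$. So all but $N$ of the points $x(u_1),\dots,x(u_p)$ are within $5\rho/\beta$ of a later point $x(u_{i'})$.

Take $p\ge N/\rho$ and average over $i$. There is a deterministic $i\le p$, possibly depending on $n$, such that with probability at least $1-3\rho$,
$$|x(u_i)-x(u)|_n\le5\rho/\beta\quad\text{for some }u\in[u_i+\tau,0].\tag{5}$$

*Step 3: the refund.* Property (5) concerns the trajectory alone. Discard the exploration of Step 2, and track from $t_0=u_i$ past time $T$. By (2) and (4), the point $x(u)$ in (5) is within $2\rho$ of $JV$. Therefore
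$$\mathbf E\,d_n(x(t_0),JV)^2\le(7\rho/\beta)^2+4\rho K^2.$$
Since $\delta_0$ was fixed before $\rho$, the seed costs at most $\varepsilon/2$ for small $\rho$. ∎

### D. Growth of volumes

A *$j$-frame* is an $n\times j$ matrix with orthonormal columns.

**Lemma 4.** For all $k$ and $\varepsilon$ there is an integer $T=T(k,\varepsilon)$ with the following property. For any random $x\in\mathcal A$ there is an exploration of cost at most $\varepsilon$ such that, for each $j\le k$, some random $j$-frame $Q$ and diagonal $0\le D\le1$ satisfy
$$\operatorname{ran}(DQ)\subset V,\qquad\mathbf E\operatorname{tr}(Q^TJDQ)\ge j+\tfrac1T\mathbf E\log\omega_j(DF_T(x))-\varepsilon.$$
In particular, the right side is a lower bound for $\mathbf E(s_1+\dots+s_j)$.

*Proof.* Choose $\alpha\in(0,1)$ with $k\alpha^2\le\varepsilon$, then $T$ with $k\log(2/\alpha)\le\varepsilon T/2$, and then a small step $h$. Apply Lemma 3 with a much smaller precision $\eta$.

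On each step, compare the means of $\phi'(x)$ and $\phi'(\hat x)$. The expected proportion of coordinates where they differ by more than $h$ is at most $p=\eta^2/h^2$. Give these positions as a hint, with the true means rounded down to $h\mathbb Z$. Take for $\pi$ the product law that marks each position with probability $p$ and gives it a uniform value. The cost is at most
$$\frac Th\Big[-\log(1-p)+p\log\frac{1+1/h}p\Big],$$
which tends to $0$ with $\eta$. We now know matrices $D_l$ satisfying (3) for $M_T=DF_T(x)$. As $\|M_T^{-1}\|\le C_T$, we have $\log\omega_j(M^h)=\log\omega_j(M_T)+O_T(h)$.

Let $W$ contain the top $k$ right singular vectors of $M^h$, in order. Give the hint $Y=\alpha W+G/\sqrt n$, with $G$ a fresh standard Gaussian matrix. It costs at most $k\alpha^2/2$. Then compute $M^hY$ factor by factor, using queries.

In probability, $W^TY\to\alpha$ and $Y^TY\to1+\alpha^2$. Project on the top $j$ left singular vectors of $M^h$. With probability tending to one, $M^h$ multiplies the volume spanned by the first $j$ columns of $Y$ by at least $(\alpha/2)^j\omega_j(M^h)$.

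On the other hand, step $l$ multiplies this volume by
$$\exp\big(h[\operatorname{tr}(Q_l^TJD_lQ_l)-j]+O(h^2)\big),$$
where $Q_l$ is a frame of the current span and $\operatorname{ran}(D_lQ_l)\subset V$. Choose the step with the largest trace. The traces and $\log\omega_j(M_T)$ are bounded, so we may take expectations. Finally, $\operatorname{tr}(Q^TJP_VDQ)\le s_1+\dots+s_j$. ∎

*Upper bound in Theorem 2.* Condition on the event, select $\mu$, and draw $x$ from $\mu$. By Lemma 4, each partial sum of $(\mathbf Es_j)_{j\le k}$ dominates that of $(1+a_j-\varepsilon)_{j\le k}$. Weak majorization and Jensen's inequality give
$$\sum_jI(1+a_j-\varepsilon)\le\sum_jI(\mathbf Es_j)\le\ell_n+\varepsilon+o(1).$$
Let $\varepsilon\to0$. ∎

Taking instead a point that maximizes $\omega_k(DF_T)$, with $T=T(k,\varepsilon)$, shows that for every $b$,
$$\Big\{\max_{\mathcal A}\omega_k(DF_T)\ge e^{kT(b-1)}\Big\}\ \text{ has rate at least }\ kI(b-\varepsilon)-\varepsilon.\tag{6}$$

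*Upper bounds in Theorem 1(a), (b).* By the Douady–Oesterlé theorem [12], $\max_{\mathcal A}\omega_k(DF_T)<1$ implies $\dim_H\mathcal A<k$. So (6) with $b=1$ proves the bound in (a). It also shows that
$$\mathcal C=\{\max\nolimits_{\mathcal A}\omega_2(DF_T)\ge1\text{ for all integers }T\ge1\}$$
has rate at least $2\kappa$. We check that $\mathcal C$ contains the events in (b), up to null sets, by the argument of Smith and of Li and Muldowney [13].

Off $\mathcal C$, take a large ball on whose boundary the field points inward. By submultiplicativity, $\omega_2(DF_{T'})<1/2$ on this ball for some $T'$. Both properties survive $C^1$-small perturbations of the field. They exclude periodic orbits: the images of a disc spanning such an orbit would keep the same boundary while their areas tend to zero, contrary to Stokes' theorem.

By the closing lemma [14], a nonwandering point that is not an equilibrium is periodic for some arbitrarily $C^1$-close field. So all limit sets consist of equilibria. The map $(J,x)\mapsto-x+J\phi(x)$ is a submersion for $x\ne0$, so by Sard's theorem all equilibria are almost surely nondegenerate. They are then finite in number, and every trajectory converges.

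At each equilibrium, the real parts of the two leading eigenvalues have negative sum. It is therefore either a hyperbolic sink, or it has a positive eigenvalue and attracts only a null set. Thus $\Lambda(x_0)<0$ almost surely. ∎

## IV. Planar structure of spontaneous activity

Volumes alone cannot exclude chaos, since a chaotic set may have dimension barely above two. We first study the case of equality in Section III. Let $\mathcal N_\eta$ be the event that $|JQ-Q|_F\le\eta$ for some $2$-frame $Q$.

**Lemma 5.** For all $\eta,\theta>0$, the event $\mathcal C\setminus(\mathcal N_\eta\cap\{\max_{\mathcal A}|x|_n\le\theta\})$ has rate greater than $2\kappa$.

*Proof.* Otherwise, condition on this event along a subsequence with $\ell_n\le2\kappa+o(1)$. Apply Lemma 4 at a point with $\omega_2(DF_T)\ge1$, and Lemma 3 at a point $x'\in\mathcal A$ of maximal norm. Concatenate the two explorations and let $\varepsilon\to0$ slowly with $n$. With $\xi=\operatorname{tr}(Q^TJDQ)\le s_1+s_2$, we get
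$$\mathbf E[I(s_1)+I(s_2)]\le2\kappa+o(1),\qquad\mathbf E\xi\ge2-o(1).$$

Since $I(s)\ge\kappa+I'(1)(s-1)+c\min((s-1)^2,1)$, it follows that $s_1,s_2\to1$ and $\xi\to2$ in probability. Moreover,
$$|JDQ-Q|_F^2\le2s_1^2-2\xi+2,\qquad\xi\le\sqrt2\,s_1|DQ|_F,\qquad|Q-DQ|_F^2\le2-|DQ|_F^2.$$
Hence $|JQ-Q|_F\to0$.

The norm is stationary along the trajectory at $x'$, so $|x'|^2=\langle x',J\phi(x')\rangle$. The function $u\mapsto\tanh^2\sqrt u$ is concave, so
$$|x'|_n\le s_1|\phi(x')|_n+o(1)\le\tanh|x'|_n+o(1).$$
Thus $|x'|_n\to0$ in probability as well. This contradicts the conditioning. ∎

Put $\psi(u)=u-\phi(u)$, so that (1) reads $\dot x=(J-1)x-J\psi(x)$. Let $\mathcal D_\theta$ be the set of diagonal matrices $0\le E\le1$ with $\operatorname{tr}E^2\le2\theta^2n$. Since $0\le\psi'(u)\le\min(1,u^2)$,
$$|x|_n,|x'|_n\le\theta\ \Longrightarrow\ \psi(x)-\psi(x')=E^2(x-x')\ \text{ for some }E\in\mathcal D_\theta.\tag{7}$$
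A few neurons may be saturated, so $\|E\|$ need not be small. The next lemma controls them.

**Lemma 6.** For all $C,\zeta>0$ there are $\theta,c>0$ such that the following holds for large $n$. Let $B$ be a real matrix with $\|B\|\le C$ and $|\operatorname{tr}B|\le\zeta n$, and let $O$ be uniform in $SO(n)$. With probability at least $1-e^{-cn}$,
$$\|EOBO^TE'\|\le3\zeta\quad\text{for all }E,E'\in\mathcal D_\theta.$$

*Proof.* The entries of $E$ and $E'$ below $\sqrt\theta$ contribute at most $2C\sqrt\theta\le\zeta$. Each matrix has at most $2\theta n$ other entries. The scalar part of $B$ contributes at most $\zeta$.

For fixed unit vectors $u,v$, the function $u^TO(B-n^{-1}\operatorname{tr}B)O^Tv$ is centered and $4C$-Lipschitz. By concentration on $SO(n)$ [15], its modulus exceeds $\zeta/2$ with probability at most $2e^{-c'n}$, where $c'$ does not depend on $\theta$. Take a union bound over pairs of supports of size at most $2\theta n$, and over $\frac14$-nets of their unit spheres. For small $\theta$ there are at most $e^{c'n/2}$ terms. ∎

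*Planarity and the upper bound in Theorem 1(c). Step 1: a spectral gap.* Fix $r\in(\sigma,1)$ and $\varepsilon>0$ with $3I(r-\varepsilon)-\varepsilon>2\kappa$. By (6), outside an event of rate greater than $2\kappa$,
$$\omega_3(e^{T(J-1)})<e^{3T(r-1)}.\tag{8}$$
By Weyl's inequality, at most two eigenvalues of $J$ then have real part at least $r$.

We claim that, for a small constant $\eta_0$, (8) and $\mathcal N_{\eta_0}$ imply $\|(z-J)^{-1}\|\le1/\eta_0$ on the line $\operatorname{Re}z=r$. Suppose that $|(J-z)v|\le\eta_0$ for a complex unit vector $v$. Then $|(J-1)v|\ge1-r-\eta_0$, so the distance from $v$ to the span of $Q$ is bounded below. Hence some complex matrix $J'$ with $\|J'-J\|\le C\eta_0$ has $J'Q=Q$ and $J'v=zv$. This gives $\omega_3(e^{T(J'-1)})\ge e^{T(r-1)}$, which contradicts (8) for small $\eta_0$.

Let $\Pi$ be the spectral projection for $\operatorname{Re}z>r$, of rank at most two. Set
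$$\Gamma(t)=e^{t(J-r)}(1-\Pi)\quad(t>0),\qquad\Gamma(t)=-e^{t(J-r)}\Pi\quad(t<0).\tag{9}$$
The resolvent is bounded on the strip $|\operatorname{Re}z-r|\le\eta_0/2$. Contour integration gives $\|\Gamma(t)\|+\|\Gamma'(t)\|\le Ce^{-c|t|}$ for $t\ne0$.

*Step 2: a small-gain condition.* For fixed $t$, the quantity $n^{-1}\operatorname{tr}(e^{tJ}J)$ tends to $0$ in probability. As in Lemma 2, a fixed deviation has probability at most $e^{-cn^2}$. The same holds for $n^{-1}\operatorname{tr}(\Gamma(t)J)$, because $\Pi$ has bounded rank and norm.

These trace conditions, (8) and $\mathcal N_\eta$ are invariant under $J\mapsto OJO^T$, and so is the law of $J$. Apply Lemma 6 to $\Gamma(t)J$ on a fine finite grid of times. We obtain $\theta,c_1>0$, independent of $\eta\le\eta_0$, such that given these invariant events, with probability at least $1-e^{-c_1n}$,
$$\int_{\mathbb R}\ \sup_{E,E'\in\mathcal D_\theta}\|E\,\Gamma(t)JE'\|\,dt\le\tfrac12.\tag{10}$$

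On $\mathcal N_\eta$ we have $\omega_2(e^{T'(J-1)})\ge1-C_{T'}\eta$ for every $T'$. By (6), $\mathcal N_\eta$ has rate at least $2\kappa-c_1/2$ if $\eta$ is small. Fix such an $\eta$. The event that the invariant conditions hold and (10) fails then has rate at least $2\kappa+c_1/2$.

Now use Lemma 5. Outside an event of rate greater than $2\kappa$, an active network satisfies (10) and $\max_{\mathcal A}|x|_n\le\theta$.

*Step 3: projection on a plane.* This step follows an idea of Smith [16]. For two trajectories in $\mathcal A$, put $w(t)=e^{(1-r)t}(x(t)-x'(t))$. By (7), $\dot w=(J-r)w-JE(t)^2w$ with $E(t)\in\mathcal D_\theta$. As $w$ is bounded for $t\le0$,
$$w(t)=e^{t(J-r)}\Pi w(0)-\int_{-\infty}^0\Gamma(t-s)JE(s)^2w(s)\,ds,\qquad t\le0.$$
Multiplying by $E(t)$ and using (10) gives $\sup_{t\le0}|E(t)w(t)|\le C|\Pi w(0)|$. Substituting back gives $|w(0)|\le C'|\Pi w(0)|$.

So $\Pi$ is bi-Lipschitz on $\mathcal A$. It carries the vector field to a Lipschitz field on a compact planar set, and this field extends to the plane. By the Poincaré–Bendixson theorem, every recurrent point is fixed or periodic. The variational principle gives zero topological entropy. It remains to divide by $\mathbb P[\text{active}]\ge e^{-2\kappa n-o(n)}$, which is proved below. ∎

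## V. Outlying eigenvalues and prescribed dynamics

### A. Planting eigenvalues

Let $A$ be a real normal $k\times k$ matrix whose eigenvalues satisfy $|\lambda_i|>\sigma$. Let $\mathbb P_A$ be the law of
$$UA'U^T+\tilde J(1-UU^T).$$
Here $U$ is a uniform $k$-frame, $A'$ is uniform in the Frobenius ball of radius $1/n$ about $A+2/n$, and $\tilde J$ is a copy of $J$, all independent. By the Bauer–Fike theorem, each eigenvalue $\lambda_i'$ of $A'$ has real part larger than that of the corresponding $\lambda_i$, for large $n$.

The planted matrix is block triangular. Its diagonal blocks are $A'$ and a Gaussian matrix $J''$ of size $n-k$. Bai and Yin [17] proved that $\limsup_n\|(J'')^p\|\le(p+1)\sigma^p$ for every $p$. So for each $r>\sigma$, with probability tending to one, the resolvent of $J''$ is bounded on $|z|\ge r$. Also $n^{-1}\operatorname{tr}(J'')^p\to0$ for $p\ge1$.

**Lemma 7.** If $\mathbb P_A(\mathcal E_n)$ is bounded away from zero along a subsequence, then $\mathbb P(\mathcal E_n)\ge\exp(-n\sum_iI(|\lambda_i|)-o(n))$ along it.

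*Proof.* Let $N\le n^k$ be the number of invariant $k$-planes of $J$. They are the zeros of a section over the Grassmannian, whose derivative is $X\mapsto J''X-XA'$. The area formula, as in Edelman's partial Schur decomposition [18], gives
$$\mathbb E[N1_{\mathcal E_n}]=\mathrm{vol}(\mathrm{Gr}_{k,n})\Big(\frac n{2\pi\sigma^2}\Big)^{nk/2}\int e^{-n|A'|_F^2/2\sigma^2}\,\mathbb E_{U,\tilde J}\Big[1_{\mathcal E_n}\prod_i|\det(\lambda_i'-J'')|\Big]dA'.$$
The volume of the Grassmannian is $(2\pi e/n)^{nk/2}e^{O(\log n)}$. Restrict $A'$ to the ball above, whose volume is $e^{-O(\log n)}$. Expanding the logarithm gives $|\det(\lambda_i'-J'')|=|\lambda_i|^ne^{o(n)}$ in probability. Since $|A|_F^2=\sum_i|\lambda_i|^2$, the bound follows. ∎

*Lower bounds in Theorems 2 and 1(a).* For Theorem 2, take $A=\mathrm{diag}(1+a_j)$ and $\mu=\delta_0$. For Theorem 1(a), take $A=1$. The origin then has an unstable manifold of dimension at least $k$, which lies in $\mathcal A$. ∎

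### B. Activity from almost every initial condition

Take $A=\begin{pmatrix}1&-\nu\\ \nu&1\end{pmatrix}$ with $\nu>0$, and put $\lambda=\sqrt{1+\nu^2}$. We claim that, with $\mathbb P_A$-probability tending to one, the origin is the only equilibrium.

The matrix $B=(1-J)^{-1}J$ has bounded norm and trace $o(n)$ with probability tending to one, and its law is invariant under conjugation. Choose $\theta$ from Lemma 6 with $\zeta=1/4$. By (7), an equilibrium with $|x|_n\le\theta$ satisfies $x=-BE^2x$. Since $\|EBE\|\le3/4$, we get $Ex=0$ and then $x=0$.

Suppose that equilibria with $|x|_n>\theta$ occur with probability bounded below along a subsequence. Let $\mathcal E_n$ be the event that such an $x$ exists, that $\|J\|\le K$, and that $JU=UA'$ for some frame $U$ with $\|A'-A\|\le3/n$. Lemma 7 gives $\ell_n\le2I(\lambda)+o(1)$.

Condition on $\mathcal E_n$ and track $x$ by Lemma 3. Give the hint $Y=\alpha U+G/\sqrt n$, compute $e^{T(J-1)}Y$ by Euler's method, and query the result. The matrix $e^{T(A-1)}$ is a rotation, while the noise shrinks by $e^{-\beta T}$ by Lemma 2. So the columns of $U$ are within $O(e^{-\beta T}/\alpha)$ of $V$ in $L^2$. Let all costs and errors tend slowly to zero. Then $M=JP_V$ satisfies, with errors in probability,
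$$MU=UA+o(1),\qquad M\phi(x)=x+o(\sqrt n),\qquad\mathbf E\sum_iI(s_i)\le2I(\lambda)+o(1).$$

As $A^TA=\lambda^2$, we have $s_2\ge\lambda-o(1)$. This forces $s_1\to\lambda$ and $s_3\le\sigma+o(1)$. The nonnegative form $s_1^2-M^TM$ nearly vanishes on $U$, so $M^TMU=\lambda^2U+o(1)$. With $P=1-UU^T$, it follows that $U^TMP=o(1)$ and $\|MP\|\le\sigma+o(1)$.

The symmetric part of $A$ is $1$, so $\langle w,Mw\rangle\le(1+o(1))|w|^2$ for all $w$. Taking $w=\phi(x)$ gives $\sum_i\phi(x_i)\psi(x_i)\le o(n)$. But $\phi\psi\ge\phi^4/3$, so $|x|_n\le K|\phi(x)|_n\to0$. This contradiction proves the claim.

The origin is unstable under $\mathbb P_A$, so almost every trajectory fails to converge. Such a trajectory has $\Lambda\ge0$, since otherwise $\dot x(t)=DF_t\,\dot x(0)$ would decay exponentially. Apply Lemma 7 and let $\nu\to0$. This gives the lower bounds in Theorem 1(b), except for the limit cycle.

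### C. Realization of a vector field

That suitably designed networks can realize prescribed dynamics is classical [19]. Here we need to do so at the price of the $k$ eigenvalues alone.

*Proof of Theorem 3. Step 1: the ensemble.* The closed span in $C^1(\mathcal B)$ of the functions $Y\mapsto\phi(a\cdot Y)$ contains their derivatives in $a$ at $a=0$. These give all odd monomials, since every odd Taylor coefficient of $\tanh$ is nonzero. So there are $a\in\mathbb R^{m\times k}$ and $b\in\mathbb R^{k\times m}$ such that $b\phi(aY)$ is $\varepsilon/2$-close to $f$ in $C^1$.

Split the neurons into a set $S$ of size $m$ and the rest $R$. Plant $A=1$ in the block $J_{RR}$. For a small $\rho>0$, add $\rho aU^T$ to the Gaussian block $J_{SR}$, and add $\rho Ub$ to $J_{RS}$.

Given $(J_{RR},U)$, an event of probability at least $1/2$ after these shifts has probability at least $\frac14e^{-C\rho^2n}$ before them, by Cauchy–Schwarz. Lemma 7 is unchanged in dimension $n-m$. So an event whose probability tends to one in this ensemble has rate at most $k\kappa+C\rho^2$. It suffices to prove (i) and (ii) in this ensemble for every small $\rho$. The estimates below hold with probability tending to one, with constants independent of $\rho$.

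*Step 2: the linear part.* Write (1) as
$$\dot x=(\mathcal L-1)x+J\chi(x),\qquad\mathcal L=JP_R,$$
where $\chi=\phi$ on $S$ and $\chi=-\psi$ on $R$. Temporarily replace $\psi$ outside $[-\rho^2,\rho^2]$ by its $C^1$ affine continuation, so that $0\le\psi'\le\rho^4$.

Let $r=(1+\sigma)/2$. The eigenvalues of $\mathcal L$ with real part above $r$ are those of $A'$, and the resolvent is bounded on $\operatorname{Re}z=r$. The spectral projection is $x\mapsto\mathcal UL^Tx_R$, where
$$\mathcal U=(J_{SR}UA'^{-1},\,U),\qquad L^TJ_{RR}=A'L^T,\qquad L^TU=1,\qquad\|L\|\le C.$$
Define $\Gamma$ by (9), with $\mathcal L$ in place of $J$.

The $SR$ block of $(z-\mathcal L)^{-1}$ is $z^{-1}J_{SR}(z-J_{RR})^{-1}$, and $J_{SS}=o(1)$. Thus $P_S\Gamma(t)JP_S=J_{SR}\Gamma_0(t)J_{RS}+o(1)$, where $\Gamma_0$ depends only on $J_{RR}$ and decays exponentially. The Gaussian parts of $J_{SR}$ and $J_{RS}$ are independent of each other and of $(J_{RR},U)$. By dominated convergence,
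$$J_{SR}U=\rho a+o(1),\qquad L^TJ_{RS}=\rho b+o(1),\qquad\int\|P_S\Gamma(t)JP_S\|\,dt\le C\rho^2+o(1).$$

The columns of $U$ and of $P_R\Gamma(t)JP_S$ are bounded, and their laws are invariant under rotations of $\mathbb R^R$. Their largest coordinates are therefore $o(1)$, also after integration in $t$.

*Step 3: the invariant manifold.* Put $|x|_*=|x_S|+\rho|x_R|$. For $Y\in\mathbb R^k$, consider the Lyapunov–Perron equation
$$x(t)=\rho^{-1}\mathcal Ue^{t(A'-1)}Y+\int_{-\infty}^0e^{(r-1)(t-s)}\Gamma(t-s)J\chi(x(s))\,ds,\qquad t\le0,\tag{11}$$
in the norm $\sup_{t\le0}e^{(1-r)t}|x(t)|_*$. The first term has norm at most $C|Y|$. The parts $S\to S$, $S\to R$, $R\to S$ and $R\to R$ of the integral have Lipschitz constants $O(\rho^2)$, $O(\rho)$, $O(\rho^3)$ and $O(\rho^4)$.

So (11) is a contraction, and it remains one when the exponent of the weight varies slightly. By the standard Lyapunov–Perron argument [20], $\Theta(Y)=x(0)$ is $C^1$ and parametrizes an invariant manifold. It is odd, and $\rho L^T\Theta_R(Y)=Y$. The maps $\Theta_S(Y)-aY$ and $\Theta_R(Y)$ have Lipschitz constants $O(\rho)$ and $O(1/\rho)$. On the manifold,
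$$\dot Y=(A'-1)Y+\rho L^TJ_{RS}\phi(x_S)-\rho L^TJ_{RR}\psi(x_R)=\rho^2\big[b\phi(aY)+O(\rho)\big],$$
with the error measured in $C^1(\mathcal B)$.

By (11) and the end of Step 2, each coordinate of $\Theta_R(Y)$ has modulus at most $o(1)+C\rho^3<\rho^2$ for $Y\in\mathcal B$. So the modification of $\psi$ has no effect near the disc. This proves (i).

Apply the same contraction to the variational equation on $t\ge0$, prescribing the component of the initial value in the kernel of the spectral projection. It gives an $(n-k)$-dimensional space of solutions that are $O(e^{-(1-r)t})$. Tangent solutions have exponential rates $O(\rho^2)$, so the two spaces are complementary. This proves (ii). ∎

*End of the proof of Theorem 1.* Any vector field on a ball can be moved away from the origin and extended to an odd field. For $k=2$, take a field with a hyperbolic attracting cycle. For $k=3$, take the suspension of a Plykin attractor, which is hyperbolic and has positive entropy [21]. Both persist under $C^1$-small perturbations. By Theorem 3, attracting limit cycles have rate at most $2\kappa$ and chaos has rate at most $3\kappa$. A chaotic network is active, so the lower bound in (c) follows. ∎

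## VI. Discussion

The probability of chaos given activity is zero for $n=2$, is positive for large $n$, and tends to zero. It therefore attains its maximum at an intermediate size, for every $\sigma<1$. This is a further system size resonance, for the quantity that appeared to be increasing in [2].

The rates have a direct meaning for modular systems. Consider $\lfloor e^{\gamma n}\rfloor$ independent uncoupled modules of size $n$. With probability tending to one:

- for $\gamma<\kappa$, all modules converge to zero;
- for $\kappa<\gamma<2\kappa$, some have nontrivial attractors but none is active;
- for $\gamma$ slightly above $2\kappa$, some oscillate but none is chaotic;
- for $\gamma>3\kappa$, some are chaotic.

Three limitations remain. We have not found the exact rate of chaos, only that it is greater than $2\kappa$ and at most $3\kappa$. Our notion of chaos is positive entropy, so the theorem does not cover long transients, which a simulation may record as a positive exponent. Finally, the estimates are not uniform as $\sigma\to1$. We expect them to become visible only for $n\gg(1-\sigma)^{-2}$, which would explain why the reversal was not seen in simulations near criticality.
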